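# On quantum Rényi divergences: one non-commuting pair determines the sandwiched divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rényi's axioms have many non-commutative solutions of each order, even if data processing is required. We ask how much more one must know to recognize the sandwiched divergence among them, and find that one number suffices. For positive definite operators in finite dimensions, we show that a solution of order $\alpha\in[\frac12,\infty)$ that satisfies data processing and agrees with the sandwiched divergence on one non-commuting pair agrees with it on all pairs. The same holds for the smallest and the largest such solution of every order in $(0,\infty)$, including the Umegaki and Belavkin–Staszewski relative entropies. An error $\eta$ on the given pair permits an error $O(1/\log\frac1\eta)$ on any other. For the sandwiched divergence of order $\alpha>1$ and a given qubit pair, we determine the worst-case error on a second non-commuting pair up to constants. It is of order $\eta$ if a resonance condition holds and of order $1/\log\frac1\eta$ otherwise.

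## I. Introduction

Rényi [2] derived his divergences from a few axioms which, for probability distributions, leave only the order $\alpha$ free. Müller-Lennert, Dupuis, Szehr, Fehr and Tomamichel [1] carried these axioms over to operators and introduced the sandwiched divergence $\widetilde D_\alpha$, found independently by Wilde, Winter and Yang [3]. They stressed that the axioms no longer have a unique solution. Requiring data processing does not restore uniqueness, as the $\alpha$-$z$ divergences [4] and the geometric divergence [5] show.

We ask how many *values* of such a divergence must be prescribed to force it to be $\widetilde D_\alpha$. One might expect infinitely many, since the value on a qubit pair seems to say little about an unrelated pair in high dimension. In fact, any one non-commuting pair is enough. For instance, $\widetilde D_2$ is the only solution of order two that satisfies data processing and takes the value $\log\frac32$ on
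$$
\rho_0=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad \sigma_0=\begin{pmatrix}1&0\\0&4\end{pmatrix}. \tag{1}
$$
Our results concern solutions that satisfy data processing, evaluated on positive definite operators.

- *Rigidity:* A solution is the smallest one of its order, or the largest one, or lies strictly between them on every non-commuting pair.
- *Stability:* A solution within $\eta$ of either extreme on one non-commuting pair is within $O(1/\log\frac1\eta)$ of it on any other fixed pair.
- *Resonance:* For $\widetilde D_\alpha$ with $\alpha>1$ and a given qubit pair, this rate is optimal unless the modular frequencies of the second pair are multiples of that of the first. In that case the rate is linear.
- *Local rigidity:* For $\alpha\geq\frac12$, it suffices to agree with $\widetilde D_\alpha$ up to third-order terms near $\rho=\sigma$, in one non-commuting direction.

The proofs treat the gap between a solution and an extreme one as a measure of time-translation asymmetry. Copies of a non-commuting pair form a clock, and a clock can be used to prepare other pairs exactly.

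*Related work:* Known characterizations impose a further condition on all states. Examples are lower asymptotic semicontinuity [6], superadditivity [7] and catalytic Lorenz monotonicity [8] for the relative entropy, and monotonicity under relative submajorization for $\widetilde D_\alpha$ with $\alpha>1$ [9]. Strict inequalities on non-commuting pairs are known for particular families [12–14]. Closest to this paper is the work of Roy [11], which builds on Haapasalo [10] and describes all additive monotone extensions of the Rényi divergence through mixtures and limits of complex interpolation formulas. Its main theorems do not address where two extensions can agree, and we are not aware of an earlier characterization by finitely many values. Theorems 1–3 below are proved independently of that classification.

Several of our tools are borrowed. Clocks and covariant channels come from the theory of quantum reference frames [15, 16]. Rounding a spectrum is a standard device in one-shot information theory [17]. Obtaining an exact output by inverting a map close to the identity appears, for example, in [11, Lemma 2.2]. Our lower bounds use an interpolation construction of the kind studied in [11], with the test functions behind Beigi's proof of data processing [18]. The new ingredient there is the choice of the boundary sets.

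*Outline:* Section II fixes the axioms and recalls their extremal solutions. Section III states the results, and Section IV contains all proofs.

## II. The Axioms and Their Extremal Solutions

Spaces are finite-dimensional and logarithms are natural. A *pair* $x=(\rho,\sigma)$ consists of two positive definite operators on one space, with arbitrary traces. Two positive semi-definite operators with the same nonzero support count as a pair on that support. Channels (completely positive trace-preserving maps) then take pairs to pairs.

Let $g_\alpha(u)=\operatorname{sgn}(\alpha-1)\,e^{(\alpha-1)u}$ for $\alpha\neq1$ and $g_1(u)=u$. These functions are increasing.

**Definition 1.** For $\alpha\in(0,\infty)$, let $\mathcal R_\alpha$ be the set of real functionals $\mathbb D$ on pairs with the following properties.

- **(A1) Normalization:** $\mathbb D(a\|b)=\log(a/b)$ for scalars $a,b>0$.
- **(A2) Additivity:** $\mathbb D$ is additive under tensor products.
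- **(A3) General Mean:** $Q(\rho,\sigma):=\operatorname{Tr}[\rho]\,g_\alpha(\mathbb D(\rho\|\sigma))$ is additive under direct sums.
- **(A4) Data Processing:** $\mathbb D(\mathcal E(\rho)\|\mathcal E(\sigma))\leq\mathbb D(\rho\|\sigma)$ for every channel $\mathcal E$.

By Rényi's argument, recalled in [1, Sec. II], a functional that satisfies axioms (I)–(VI) of [1] and data processing restricts to a member of some $\mathcal R_\alpha$. We do not assume continuity. Unitary invariance follows from (A4), so all members of $\mathcal R_\alpha$ agree on commuting pairs.

For $0<\alpha<1$, exchanging the arguments of $Q$ is a bijection from $\mathcal R_\alpha$ to $\mathcal R_{1-\alpha}$, which we call the *flip*. Apart from exchanging the arguments, it multiplies differences of divergences by $(1-\alpha)/\alpha$.

The sandwiched divergence is
$$
\widetilde D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\frac{\operatorname{Tr}\big[(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}})^\alpha\big]}{\operatorname{Tr}\rho}.
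$$
Let $\underline D_\alpha$ be $\widetilde D_\alpha$ for $\alpha\geq\frac12$ and the flip of $\widetilde D_{1-\alpha}$ for $\alpha<\frac12$. Let also
$$
\overline D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\frac{\overline q}{\operatorname{Tr}\rho},\qquad
\overline q=\begin{cases}\operatorname{Tr}\big[\rho\,(\rho^{1/2}\sigma^{-1}\rho^{1/2})^{\alpha-1}\big]&\alpha\leq2,\\[2pt]
\operatorname{Tr}\big[(\rho^{\frac{\alpha}{2(\alpha-1)}}\sigma^{-1}\rho^{\frac{\alpha}{2(\alpha-1)}})^{\alpha-1}\big]&\alpha>2.\end{cases}
$$
At $\alpha=1$ we take limits, which gives the Umegaki and the Belavkin–Staszewski relative entropy, respectively.

We use two known facts. First, $\underline D_\alpha$ and $\overline D_\alpha$ belong to $\mathcal R_\alpha$ [1, 5, 18–20]. Second, every $\mathbb D\in\mathcal R_\alpha$ satisfies
$$
\underline D_\alpha\leq\mathbb D\leq\overline D_\alpha. \tag{2}
$$
For the lower bound see [21, Ch. 4]. The upper bound is due to Matsumoto [5] for $\alpha\leq2$ and to Rubboli [22] for $\alpha>2$.

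## III. Overview of Results

### A. Rigidity and Stability

**Theorem 1 (Rigidity).** *Let $\alpha\in(0,\infty)$, $\mathbb D\in\mathcal R_\alpha$ and $D^*\in\{\underline D_\alpha,\overline D_\alpha\}$. If $\mathbb D(x_0)=D^*(x_0)$ for one non-commuting pair $x_0$, then $\mathbb D(x)=D^*(x)$ for all pairs $x$ in all dimensions.*

Hence both inequalities in (2) are strict on every non-commuting pair, unless $\mathbb D$ is one of the two extremes.

Data processing alone would not give this, as $\max\{\underline D_\alpha,\overline D_\alpha-1\}$ shows. Neither would (A1)–(A3). If $D$ is the Umegaki relative entropy, then $D(\rho\|\sigma)+D(\rho\|\sigma^{i}\rho\,\sigma^{-i})$ satisfies these three axioms, and it equals $D(\rho\|\sigma)$ exactly when $\sigma^i$ commutes with $\rho$.

Theorem 1 is the limit $\eta\to0$ of the next statement.

**Theorem 2 (Stability).** *Let $\alpha$ and $D^*$ be as above, let $x_0$ be a non-commuting pair and let $x$ be any pair. There are $C,\eta_0>0$, depending only on $\alpha,x_0,x$, such that for all $\mathbb D\in\mathcal R_\alpha$ and $0<\eta\leq\eta_0$,*
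$$
|\mathbb D(x_0)-D^*(x_0)|\leq\eta\quad\Longrightarrow\quad|\mathbb D(x)-D^*(x)|\leq\frac{C}{\log(1/\eta)}.
$$

### B. Resonance and the Optimal Rate

To see whether the logarithm is necessary, consider the worst-case error
$$
\Omega(\eta):=\sup\big\{\mathbb D(x)-\widetilde D_\alpha(x)\;:\;\mathbb D\in\mathcal R_\alpha,\ \mathbb D(x_0)-\widetilde D_\alpha(x_0)\leq\eta\big\}.
$$

**Theorem 3 (Resonance).** *Let $\alpha\in(1,\infty)$. Let $x_0=(\rho_0,\sigma_0)$ be a non-commuting qubit pair, let $e^{\omega}>1$ be the ratio of the eigenvalues of $\sigma_0$, and put $T=2\pi/\omega$. For every non-commuting pair $x=(\rho,\sigma)$, as $\eta\searrow0$,*
$$
\Omega(\eta)=\begin{cases}\Theta(\eta)&\text{if }\sigma^{iT}\text{ commutes with }\rho,\\[2pt] \Theta\big(1/\log\frac1\eta\big)&\text{otherwise.}\end{cases}
$$

For the pair (1), the rate is linear at $x=(\rho_0,\operatorname{diag}(1,16))$ and logarithmic at $x=(\rho_0,\operatorname{diag}(1,2))$. We do not determine the optimal rate for $\alpha\leq1$ or for $\overline D_\alpha$.

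### C. Two Consequences

**Corollary 4 (Local Rigidity).** *Let $\alpha\in[\frac12,\infty)$, $\mathbb D\in\mathcal R_\alpha$ and $\sigma>0$, and let $Y$ be Hermitian with $[Y,\sigma]\neq0$. If*
$$
\mathbb D(\sigma+\epsilon Y\|\sigma)=\widetilde D_\alpha(\sigma+\epsilon Y\|\sigma)+O(\epsilon^3)\qquad(\epsilon\searrow0),
$$
*then $\mathbb D=\widetilde D_\alpha$.*

In particular, the Umegaki relative entropy is the only three times continuously differentiable member of $\mathcal R_1$ whose Hessian is the Kubo–Mori metric.

Finally, the mean axiom can be removed. This is the only statement for which we rely on results of [11].

**Corollary 5.** *For pairs of normalized states, Theorems 1–3 remain true if $\mathcal R_\alpha$ is replaced by the set of all real functionals that satisfy (A2) and (A4) and equal the classical Rényi divergence of order $\alpha$ on commuting pairs.*

## IV. Proofs

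### A. Preliminaries

Fix $\mathbb D\in\mathcal R_\alpha$. Put $\chi=1$ if $\alpha=1$ and $\chi=0$ otherwise. By (A1) and (A2) we have $\mathbb D(a\rho\|b\sigma)=\mathbb D(\rho\|\sigma)+\log(a/b)$. Therefore
$$
Q(a\rho,b\sigma)=Q(\rho,\sigma)-\chi\operatorname{Tr}[\rho]\log b\qquad\text{whenever }a^\alpha b^{1-\alpha}=1. \tag{3}
$$

**Lemma 6.**

*(i) If $\sum_jK_j^\dagger K_j=1$ and all $K_j\neq0$, then $Q(\rho,\sigma)\geq\sum_jQ(K_j\rho K_j^\dagger,K_j\sigma K_j^\dagger)$.*

*(ii) $\sum_jQ(\rho_j,\sigma_j)\geq Q(\sum_j\rho_j,\sum_j\sigma_j)$.*

*(iii) If $\sigma'\geq\sigma$, then $Q(\rho,\sigma')\leq Q(\rho,\sigma)$.*

*(iv) If $\alpha>1$ and $K\neq0$, then $Q(K\rho K^\dagger,K\sigma K^\dagger)\leq\|K\|^2Q(\rho,\sigma)$.*

*Proof.* Parts (i) and (ii) follow from (A3) and (A4), applied to the channels that record and forget $j$. For $0<a,b<1$, part (ii) gives
$$
Q(\rho,\sigma')\leq Q(a\rho,b\sigma)+Q((1-a)\rho,\sigma'-b\sigma).
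$$
By scaling, the last term vanishes as $a\to1$. Letting $b\to1$ afterwards proves (iii). For (iv), complete $K/\|K\|$ to a family as in (i), and use that $Q$ is positive and homogeneous of degree one. ∎

The flip reduces the case $D^*=\underline D_\alpha$ with $\alpha<\frac12$ to the case $\alpha>\frac12$. Three cases remain. In each we parametrize pairs bijectively by an operator $A>0$ and a Hermitian operator $H$, writing $X=e^{-sH}Ae^{-sH}$.

| Case | $D^*$ | $\rho$ | $\sigma$ | $s$ | $p$ |
|---|---|---|---|---|---|
| (S) | $\widetilde D_\alpha$, $\alpha\geq\frac12$ | $X$ | $e^{-H}$ | $\frac{\alpha-1}{2\alpha}$ | $\alpha$ |
| (G) | $\overline D_\alpha$, $\alpha\leq2$ | $X$ | $X^{1/2}e^{-H}X^{1/2}$ | $\frac{\alpha-1}{2}$ | $1$ |
| (Z) | $\overline D_\alpha$, $\alpha>2$ | $e^{H}$ | $X^{-1}$ | $\frac{\alpha}{2(\alpha-1)}$ | $\alpha-1$ |

In all cases $[\rho,\sigma]=0$ if and only if $[A,H]=0$. For $\alpha\neq1$, the functional $Q^*$ belonging to $D^*$ satisfies $|Q^*|=\operatorname{Tr}A^p$. For $\alpha=1$ we have $A=\rho$.

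Define the *gap*
$$
\delta(A,H):=|\mathbb D(\rho\|\sigma)-D^*(\rho\|\sigma)|,
$$
where the sign of the difference is fixed by (2). The gap vanishes on commuting pairs, and it is unchanged by rescaling $A$ or adding a constant to $H$. It is additive under $(A\otimes A',\,H\otimes1+1\otimes H')$.

Let $t=\alpha-1$ in case (S) and $t=1-\alpha$ otherwise. Put $h(u)=(e^{tu}-1)/t$, with $h(u)=u$ if $t=0$. Then (A3) gives
$$
h\Big(\delta\big(\textstyle\bigoplus_jA_j,\bigoplus_jH_j\big)\Big)=\sum_jw_j\,h\big(\delta(A_j,H_j)\big),\qquad w_j=\frac{\operatorname{Tr}A_j^p}{\sum_k\operatorname{Tr}A_k^p}. \tag{4}
$$

The $n$-th tensor power of $(A,H)$ is $(A^{\otimes n},H^{(n)})$, where $H^{(n)}$ is the sum of the $n$ local copies of $H$. By Schur–Weyl duality [24] it is unitarily equivalent to $\bigoplus_\lambda(A_\lambda\otimes1,H_\lambda\otimes1)$. If $A$ has dimension $d$, there are at most $(n+1)^d$ labels $\lambda$, and each *block* $(A_\lambda,H_\lambda)$ has dimension at most $(n+1)^{d^2}$. By (4),
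$$
n\,\delta(A,H)\leq\max_\lambda\delta(A_\lambda,H_\lambda). \tag{5}
$$

### B. Covariant Channels and Rounding

A map $\mathcal E$ is *covariant* from $H$ to $H'$ if $\mathcal E(e^{-iuH}Ye^{iuH})=e^{-iuH'}\mathcal E(Y)e^{iuH'}$ for all $Y$ and all real $u$. The next lemma applies such a channel to $A$, rather than to $\rho$ and $\sigma$.

**Lemma 7.** *Let $\mathcal E$ be a covariant channel from $H$ to $H'$, with input and output dimensions $d$ and $d'$. If $A>0$ and $A'=\mathcal E(A)>0$, then*
$$
\delta(A',H')\leq\delta(A,H)+3\log(dd').
$$

*Proof.* The Choi operator of $\mathcal E$ commutes with $H'\otimes1-1\otimes H^{\mathsf T}$. Diagonalizing the two together gives $J\leq dd'$ nonzero Kraus operators with $H'K_j=K_j(H+\Delta_j)$ and $\Delta_j\in\mathbb R$. Hence
$$
X'=\sum_je^{-2s\Delta_j}K_jXK_j^\dagger. \tag{6}
$$
Normalize $\operatorname{Tr}A=\operatorname{Tr}A'=1$ and put
$$
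\bar\Delta=\sum_j\Delta_j\operatorname{Tr}[K_jAK_j^\dagger]=\operatorname{Tr}[A'H']-\operatorname{Tr}[AH].
$$
Let $\ell=\frac1{\alpha-1}\log|Q(\rho,\sigma)|$ for $\alpha\neq1$ and $\ell=Q(\rho,\sigma)-\operatorname{Tr}[AH]$ for $\alpha=1$, and define $\ell'$ likewise. Note that $\ell$ is an increasing function of $Q$.

*Case (S).* The numbers $a_j=e^{-2s\Delta_j}$ and $b_j=e^{-\Delta_j}$ satisfy the condition in (3). Moreover,
$$
\sum_ja_jK_j\rho K_j^\dagger=\rho',\qquad\sum_jb_jK_j\sigma K_j^\dagger=\sigma'^{1/2}\mathcal E(1)\sigma'^{1/2}\leq d\,\sigma'.
$$
Applying Lemma 6(i), then (3), then Lemma 6(ii) and (iii), we find $Q(\rho,\sigma)\geq Q(\rho',d\sigma')-\chi\bar\Delta$. This says $\ell'\leq\ell+\log d$. The gap is $\ell$ plus the order-$\alpha$ Rényi entropy of $A$, which lies in $[0,\log d]$. Hence $\delta'\leq\delta+\log(dd')$.

*Case (G).* Take $a_j=e^{-2s\Delta_j}$ and $b_j=e^{-\alpha\Delta_j}$, which again satisfy the condition in (3). By (6), the operators $L_j=a_j^{1/2}\rho^{1/2}K_j^\dagger\rho'^{-1/2}$ obey $\sum_jL_j^\dagger L_j=1$. They map $(\rho',\sigma')$ to $(a_j\rho_j,b_j\sigma_j)$, where
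$$
\rho_j=\rho^{1/2}K_j^\dagger K_j\rho^{1/2},\qquad\sigma_j=\rho^{1/2}K_j^\dagger K_je^{-H}\rho^{1/2}.
$$
These sum to $\rho$ and $\sigma$. Lemma 6(i), (3) and Lemma 6(ii) give $Q(\rho',\sigma')\geq Q(\rho,\sigma)+\chi\bar\Delta$, that is, $\ell'\geq\ell$. Since $\delta=-\ell$ here, $\delta'\leq\delta$.

*Case (Z).* Take $a_j=e^{-\Delta_j}$ and $b_j=e^{-2s\Delta_j}$, which also satisfy the condition in (3). By (6) we have $\sigma'^{-1}\geq b_jK_j\sigma^{-1}K_j^\dagger$, or equivalently $b_jK_j^\dagger\sigma'K_j\leq\sigma$. Also $\sum_ja_jK_j^\dagger\rho'K_j=\rho$. Thus Lemma 6(ii)–(iv) and (3) give
$$
Q(\rho,J\sigma)\leq\sum_jQ(K_j^\dagger\rho'K_j,K_j^\dagger\sigma'K_j)\leq J\,Q(\rho',\sigma').
$$
It follows that $\ell\leq\ell'+\frac{\alpha}{\alpha-1}\log J\leq\ell'+2\log J$. Finally $\delta=-\ell+\frac1{\alpha-1}\log\operatorname{Tr}A^{\alpha-1}$, and the last term lies in $[-\log d,0]$. ∎

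**Lemma 8.** *Let $H'$ commute with $H$ and let $\|H'-H\|\leq\omega$. There is $c\in[-\frac12,\frac12]$ such that $A'=e^{c(H'-H)}Ae^{c(H'-H)}$ satisfies $|\delta(A',H')-\delta(A,H)|\leq2\omega$.*

*Proof.* In cases (S) and (G), take $c=s$. Then $\rho'=\rho$ and $e^{-\omega}\sigma\leq\sigma'\leq e^\omega\sigma$. By Lemma 6(iii), $\mathbb D$ and $D^*$ each change by at most $\omega$.

In case (Z), take $c=s-\frac12$. Then $(\rho',\sigma')=(K\rho K,K\sigma K)$ with $K=e^{(H'-H)/2}$. By Lemma 6(iv) for $K$ and $K^{-1}$, both $\log Q$ and $\log Q^*$ change by at most $\omega$. The claim follows since $\alpha-1>1$. ∎

### C. A Non-Commuting Pair as a Clock

Let $(A_0,H_0)$ be non-commuting and of dimension $d_0$, and let $\tau=A_0^p/\operatorname{Tr}A_0^p$. Since $[\tau,H_0]\neq0$, there are unit eigenvectors $|0\rangle,|1\rangle$ of $H_0$, with eigenvalues $E_0,E_1$, such that
$$
\omega:=E_1-E_0>0,\qquad r:=\langle1|\tau|0\rangle>0.
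$$
On any system we write $U_\theta=e^{-i\theta H/\omega}$. We call $(B,H)$ *periodic* if the spectrum of $H$ lies in $\omega\mathbb Z$, and we put
$$
b(B,H)=\tfrac2\omega\,\|B^{-1/2}HB^{1/2}\|.
$$
In this subsection, constants depend only on $\alpha$ and $d_0$.

**Lemma 9.** *There are $c_0,c_1\in(0,1]$ with the following property. If $N\geq2$ and $N\delta(A_0,H_0)\leq c_0$, then every periodic $(B,H)$ of dimension $D$ with $b(B,H)\leq c_1r\sqrt{N/\log N}$ satisfies*
$$
\delta(B,H)\leq1+3d_0^2\log(N+1)+3\log D.
$$

*Proof.* We select a block of the $N$-th power of $(A_0,H_0)$, read a phase from it, and use the phase to prepare $B$.

*Selecting a block.* Let $c_0=h^{-1}(h(1)/2)$. In (4), the total weight $w_\lambda$ of the label $\lambda$ is its probability in the state $\tau^{\otimes N}$. By Markov's inequality, the blocks with gap above $1$ have total weight at most $\frac12$. So some block $(A_\lambda,H_\lambda)$ has gap at most $1$ and $w_\lambda\geq\frac12(N+1)^{-d_0}$.

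*Reading the phase.* Measure each of the $N$ systems with the POVM
$$
\big(1+e^{i\theta}|0\rangle\langle1|+e^{-i\theta}|1\rangle\langle0|\big)\frac{d\theta}{2\pi},
$$
and output the argument $\hat\theta\in(-\pi,\pi]$ of $Z=\frac1N\sum_ke^{i\theta_k}$. Conjugating the input by $U_\phi$ shifts the outcome by $\phi$ modulo $2\pi$. In the state $\tau^{\otimes N}$, the $e^{i\theta_k}$ are independent with mean $r$. Since $|Z-r|\geq r|\hat\theta|/\pi$, Hoeffding's inequality for the real and imaginary parts gives
$$
\Pr\big[|\hat\theta|\geq u\big]\leq4e^{-Nr^2u^2/4\pi^2}.
$$
Attaching a maximally mixed multiplicity register turns this measurement into a POVM $M$ on the chosen block, with the same shift property. In the state $A_\lambda^p/\operatorname{Tr}A_\lambda^p$, the tail bound holds with an extra factor $1/w_\lambda$.

To pass from $A_\lambda^p$ to $A_\lambda$, let $\gamma=\min\{1,1/p\}$ and let $D_\lambda$ be the dimension of the block. For $0\leq P\leq1$,
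$$
\frac{\operatorname{Tr}[PA_\lambda]}{\operatorname{Tr}A_\lambda}\leq D_\lambda\Big(\frac{\operatorname{Tr}[PA_\lambda^p]}{\operatorname{Tr}A_\lambda^p}\Big)^{\gamma}.
$$
Indeed, after scaling to $\|A_\lambda\|=1$, both denominators lie in $[1,D_\lambda]$. One then uses $A_\lambda\leq A_\lambda^p$ if $p\leq1$, and Hölder's inequality in the eigenbasis of $A_\lambda$ if $p>1$.

The outcome law $\nu$ in the state $A_\lambda/\operatorname{Tr}A_\lambda$ therefore satisfies $\nu(|\theta|\geq u)\leq N^{C}e^{-\gamma Nr^2u^2/4\pi^2}$. With $b=b(B,H)$ and $\Lambda=\gamma\log N/(4\pi^2c_1^2)$, we obtain
$$
\int(e^{b|\theta|}-1)\,d\nu\leq e^{1/5}-1+N^{C}\int_{1/5}^\infty e^{v-\Lambda v^2}dv\leq\frac13 \tag{7}
$$
for all $N\geq2$, once $c_1$ is small enough.

*Preparing $B$.* Normalize $\operatorname{Tr}B=1$, and give the operators on its space the norm $\|B^{-1/2}YB^{-1/2}\|$. The map $Y\mapsto[H,Y]/\omega$ then has norm at most $b$. By (7), the map $\mathcal T(Y)=\int U_\theta YU_\theta^\dagger\,d\nu$ is within $\frac13$ of the identity, so its inverse exists and is within $\frac12$ of the identity. Hence $\Xi=\mathcal T^{-1}(B)$ is Hermitian, has unit trace and satisfies $\Xi\geq B/2$. The channel
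$$
Y\longmapsto\int\operatorname{Tr}[YM(d\theta)]\;U_\theta\Xi U_\theta^\dagger
$$
is covariant because $U_{2\pi}=1$ on the output. It maps $A_\lambda/\operatorname{Tr}A_\lambda$ exactly to $\mathcal T(\Xi)=B$. Lemma 7 concludes the proof. ∎

**Proposition 10.** *There is a constant $C_1\geq2$ with the following property. Let $\delta(A_0,H_0)\leq\eta$ with $0<\eta\leq1/C_1$, and put $L=\log(1/\eta)$. Let $(A,H)$ be periodic and of dimension $d$, and suppose that*
$$
\mu:=\big(1+b(A,H)\big)\frac{\sqrt{\eta L}}{r}\leq\frac1{C_1}.
$$
*Then $\delta(A,H)\leq C_1d^2L\mu$.*

*Proof.* Put $N=\lfloor c_0/\eta\rfloor$ and
$$
m=\Big\lfloor\frac{c_1r\sqrt{N/\log N}}{1+b(A,H)}\Big\rfloor.
$$
If $C_1$ is large enough, then $N\geq2$, $1\leq m\leq N$, and $m$ is at least a constant times $1/\mu$. Every block of the $m$-th power of $(A,H)$ is periodic, and its parameter $b$ is at most $m\,b(A,H)$ by the triangle inequality. Lemma 9 and (5) give
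$$
m\,\delta(A,H)\leq1+3(d_0^2+d^2)\log(N+1).
$$
Dividing by $m$ proves the claim. ∎

### D. Rigidity and Stability

*Proof of Theorems 1 and 2.* Let $x_0$ correspond to $(A_0,H_0)$, and let $x$ correspond to $(A,H)$ of dimension $d$. Round the eigenvalues of $H^{(n)}$ down to multiples of $\omega$. Lemma 8 gives a periodic $(A',H')$ of dimension $d^n$ with
$$
n\,\delta(A,H)\leq2\omega+\delta(A',H'). \tag{8}
$$
We have $\|H'\|\leq n\|H\|+\omega$, and the condition number of $A'$ is at most $e^{2\omega}(\|A\|\|A^{-1}\|)^n$. Hence $d^{2n}(1+b(A',H'))\leq e^{Kn}$ for all $n\geq1$, with $K>0$ depending only on $\alpha,x_0,x$.

Choose $n=\lfloor L/4K\rfloor$. For small $\eta$, Proposition 10 applies and gives
$$
\delta(A',H')\leq C_1\eta^{1/4}L^{3/2}/r\leq1.
$$
By (8), $\delta(A,H)\leq(2\omega+1)/n$. This is Theorem 2, and Theorem 1 follows by letting $\eta\to0$. ∎

*Proof of Corollary 4.* In case (S), the pair $(\sigma+\epsilon Y,\sigma)$ has $H_0=-\log\sigma$ and $A_0=\sigma^{1/\alpha}+\epsilon\,\sigma^{-s}Y\sigma^{-s}$. Choose eigenvectors $|0\rangle,|1\rangle$ of $\sigma$ with eigenvalues $y_0>y_1$ and $\langle1|Y|0\rangle\neq0$. First-order perturbation theory gives
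$$
\langle1|A_0^\alpha|0\rangle=\epsilon\,\frac{y_0-y_1}{y_0^{1/\alpha}-y_1^{1/\alpha}}\,(y_0y_1)^{-s}\langle1|Y|0\rangle+O(\epsilon^2).
$$
After adjusting phases, $r$ is thus of order $\epsilon$, while $d_0$ and $\omega$ are fixed. Apply Proposition 10 with $\eta$ a constant multiple of $\epsilon^3$, and let $\epsilon\to0$. The gap vanishes on all periodic pairs, and then on all pairs by (8) with $n\to\infty$. ∎

### E. The Linear Bound at Resonance

Theorem 2 gives the logarithmic upper bound in Theorem 3. We now prove the linear one. We are in case (S) with $\alpha>1$, where (4) says that $e^{(\alpha-1)\delta}$ is averaged over direct summands.

Let $\delta(A_0,H_0)\leq\eta\leq1$, and let $\sigma^{iT}$ commute with $\rho$. Then $(A,H)$ is a direct sum over the eigenspaces of $e^{-iTH}$, and each summand is periodic after a shift of $H$. We may therefore assume that $(A,H)$ is periodic. Constants now depend on $\alpha,x_0,x$.

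*Step 1: symmetric powers.* Normalize $\det A_0=1$ and $\operatorname{Tr}H_0=0$. Let $q_k$ and $q_k^*$ be the values of $Q$ and $Q^*$ on the restriction of $x_0^{\otimes k}$ to the symmetric subspace. The Clebsch–Gordan rule gives $q_1q_k=q_{k+1}+q_{k-1}$ with $q_0=1$. This is the Chebyshev recursion, so
$$
q_k=\prod_{j=1}^k\Big(q_1-2\cos\frac{j\pi}{k+1}\Big),
$$
and likewise for $q_k^*$. Since $q_1\geq q_1^*=\operatorname{Tr}A_0^\alpha>2$, we get
$$
\frac{q_k}{q_k^*}\leq\Big(1+\frac{q_1-q_1^*}{q_1^*-2}\Big)^k.
$$
Let $P_k$ be the restriction of $(A_0/\|A_0\|)^{\otimes k}$ to the symmetric subspace. We have shown that its gap is at most $C_2k\eta$ for a constant $C_2$.

*Step 2: what $P_k$ can prepare.* Let $v$ be a unit eigenvector of $A_0$ for its larger eigenvalue, and put $v_\theta=U_\theta v$. As $v$ is not an eigenvector of $H_0$,
$$
f(\theta):=\frac{\langle v_\theta|A_0|v_\theta\rangle}{\|A_0\|}=1-\beta(1-\cos\theta)\qquad\text{for some }\beta\in(0,\tfrac12).
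$$
For a state $\Xi$ on a periodic system, the map
$$
Y\longmapsto\int\langle v_\theta^{\otimes k}|Y|v_\theta^{\otimes k}\rangle\,U_\theta\Xi U_\theta^\dagger\,\frac{d\theta}{2\pi} \tag{9}
$$
is covariant, completely positive and trace non-increasing. It sends $P_k$ to
$$
\mathcal T_k(\Xi):=\int f(\theta)^k\,U_\theta\Xi U_\theta^\dagger\,\frac{d\theta}{2\pi}.
$$
Since $\cos^2(\theta/2)\leq f\leq1$ and $\binom{2k}k4^{-k}\geq\frac1{2k+1}$, the map $\mathcal T_k$ multiplies traces by a factor in $[\frac1{2k+1},1]$.

*Step 3: expanding the target.* Averaging the rotations $U_\theta$ with density proportional to $e^{\kappa\cos\theta}$ gives a map that tends to the identity as $\kappa\to\infty$. So for some $\kappa>0$ there is $\xi>0$ with
$$
A=\int e^{\kappa\cos\theta}\,U_\theta\xi U_\theta^\dagger\,\frac{d\theta}{2\pi}.
$$
Take the $m$-th tensor power and write $\sum_je^{i\theta_j}=Re^{i\psi}$ with $0\leq R\leq m$. Under the uniform measure, $\psi$ is uniform and independent of the relative angles $\theta_j-\psi$, and $R$ depends only on the latter. Moreover,
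$$
e^{\kappa\sum_j\cos\theta_j}=e^{\kappa R\cos\psi}=e^{-\kappa R(1-\beta)/\beta}\sum_{k\geq0}\frac{(\kappa R/\beta)^k}{k!}f(\psi)^k.
$$
Integrating over the relative angles first, we obtain
$$
A^{\otimes m}=\sum_{k\geq0}\mathcal T_k(\Xi_k),\qquad\Xi_k>0,\qquad\operatorname{Tr}\Xi_k\leq(\operatorname{Tr}\xi)^m\frac{(\kappa m/\beta)^k}{k!}.
$$
Compress this identity to one copy of a block and divide by $\operatorname{Tr}A_\lambda\geq\|A^{-1}\|^{-m}$. Since $\sum_{k>n}y^k/k!\leq e^{ey-n}$, there is an integer $K$, independent of $m$ and $\lambda$, such that
$$
B:=\frac{A_\lambda}{\operatorname{Tr}A_\lambda}=\sum_{k\leq Km}y_k\,\mathcal T_k(\hat\Xi_k)+B_\infty,\qquad\operatorname{Tr}B_\infty\leq e^{-(2\|H\|+1)m}.
$$
Here the $\hat\Xi_k$ are states, $y_k>0$ and $B_\infty>0$. Taking traces gives $\frac12\leq\sum_ky_k\leq2Km+1$.

*Step 4: comparing gaps.* Let $B_{\rm in}=\bigoplus_{k\leq Km}y_kP_k\oplus B_\infty$, each summand with its own Hamiltonian. Lemma 8 with $H'=0$ bounds the gap of $B_\infty$ by $2m\|H\|$. Its weight in (4) is at most $(2(Km+1)\operatorname{Tr}B_\infty)^\alpha$, so its contribution to the average of $e^{(\alpha-1)\delta}$ tends to zero with $m$. By Step 1, the gap of $B_{\rm in}$ is at most $C_2Km\eta+O(1)$.

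Measure the label of the summand. On the $k$-th summand apply (9) with $\hat\Xi_k$, and on the last apply the identity. Send the missing trace $y$ to an extra one-dimensional summand, which is omitted if $y=0$. This is a covariant channel with output $B\oplus y$.

All dimensions, and $y\leq\operatorname{Tr}B_{\rm in}$, are bounded by polynomials in $m$. In particular, the weight of $B$ in $B\oplus y$ is at least an inverse polynomial. Lemma 7 and (4) now give
$$
\delta(A_\lambda,H_\lambda)\leq C_2Km\eta+O(\log m),
$$
uniformly in $\lambda$. By (5) with $m\to\infty$, we conclude that $\delta(A,H)\leq C_2K\eta$. ∎

### F. Divergences That Attain the Rates

Let $\alpha>1$ and $s=\frac{\alpha-1}{2\alpha}$. Partition the unit circle into measurable sets $E_1,E_\sigma,E_\rho$ of normalized lengths
$$
w_1=\frac{1-w}\alpha,\qquad w_\sigma=2s(1-w),\qquad w\in(0,1).
$$
Given a pair, let $W(\zeta)$ equal $1,\sigma,\rho$ on these three sets. Put $\|Y\|_\zeta=\|Y\|_1$ on $E_1$ and $\|Y\|_\zeta=\|W^{-1/2}YW^{-1/2}\|$ elsewhere. With integrals over normalized arc length, define
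$$
\log Q(\rho,\sigma):=\frac1{w_1}\inf_F\int\log\|F(\zeta)\|_\zeta, \tag{10}
$$
where $F$ ranges over bounded analytic matrix functions on the unit disc with $F(0)=\rho$. We will use Jensen's inequality $\log|\varphi(0)|\leq\int\log|\varphi|$ for bounded analytic $\varphi$.

**Lemma 11.** *Equation (10) defines a member of $\mathcal R_\alpha$.*

*Proof.* A channel $\mathcal E$ contracts the trace norm. The map $Y\mapsto\mathcal E(W)^{-1/2}\mathcal E(W^{1/2}YW^{1/2})\mathcal E(W)^{-1/2}$ is unital and completely positive, so it contracts the operator norm. Replacing $F$ by $\mathcal E\circ F$ thus proves (A4).

Since $W$ and $W^{-1}$ are bounded, the Wiener–Masani theorem [23] provides bounded analytic $G,\widetilde G$ with bounded analytic inverses such that $GG^\dagger=W=\widetilde G^\dagger\widetilde G$ almost everywhere on the circle. Substituting $F=GF'\widetilde G$ removes the weights from (10) and turns the constraint into
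$$
F'(0)=Z:=G(0)^{-1}\rho\,\widetilde G(0)^{-1}.
$$
We claim that $Q=\operatorname{Tr}|Z|^{q}$ with $q=1/w_1$. By homogeneity, assume $\operatorname{Tr}|Z|^q=1$, and write $Z=V|Z|$ with $V$ unitary. Let $u$ be analytic with $u(0)=w_1$ and with real part the harmonic extension of the indicator of $E_1$.

The choice $F'=V|Z|^{qu}$ has boundary norm $1$, so the infimum is at most $0$. The function $Y=|Z|^{q(1-u)}V^\dagger$ has dual boundary norm $1$, and $\operatorname{Tr}[ZY(0)]=1$. Jensen's inequality for $\operatorname{Tr}[F'Y]$, with $F'$ arbitrary, shows that the infimum is at least $0$. This proves the claim.

Tensor products and direct sums of factorizations are again factorizations, so the claim gives (A2) and (A3). For scalars $|G(0)\widetilde G(0)|=\sigma^{w_\sigma}\rho^{w}$. Hence $Q=\rho^\alpha\sigma^{1-\alpha}$, which is (A1). ∎

**Proposition 12.** *Let $\alpha>1$ and let $T\neq0$ be real. There are $c>0$ and divergences $\mathbb D_w\in\mathcal R_\alpha$, for small $w>0$, whose gaps $\delta_w=\mathbb D_w-\widetilde D_\alpha$ satisfy the following as $w\to0$, for every fixed pair $x=(\rho,\sigma)$:*
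$$
\delta_w(x)=\begin{cases}O(e^{-c/w})&\text{if }\sigma^{iT}\text{ commutes with }\rho,\\ \Theta(w)&\text{otherwise.}\end{cases}
$$

*Proof.* Let $z_*=s+iT$. Let $\phi$ map the strip $0<\operatorname{Re}z<\frac12$ conformally onto the disc, with $\phi(z_*)=0$ and $\phi(s)=e^{-c}\in(0,1)$. Let $E_\rho$ be an arc of length $w$. Let $u$ be analytic with $u(0)=w$ and with real part the harmonic extension of the indicator of $E_\rho$. Put
$$
\epsilon=e^{-c/w},\qquad z(\zeta)=\phi^{-1}\big(\epsilon^{u(\zeta)}\big).
$$
Then $z(0)=s$, and $z=z_*+O(\epsilon)$ on $E_\rho$. Off $E_\rho$, the function $\epsilon^u$ has modulus one, and it takes the two values corresponding to the ends of the strip only on a null set. So $\operatorname{Re}z\in\{0,\frac12\}$ almost everywhere off $E_\rho$.

The mean of $\operatorname{Re}z$ is $s$, so the set $\{\operatorname{Re}z=\frac12\}$ has length $2s(1-w)+O(\epsilon)$. We can therefore choose $E_1$ and $E_\sigma$ of the required lengths so that they agree with $\{\operatorname{Re}z=0\}$ and $\{\operatorname{Re}z=\frac12\}$ outside a set of length $O(\epsilon)$. This defines $\mathbb D_w$.

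Given $x$, let $A=\sigma^{-s}\rho\,\sigma^{-s}$ and rescale so that $\operatorname{Tr}A^\alpha=1$. The infimum in (10) then equals $w_\sigma\delta_w(x)$. Consider
$$
F=\sigma^{z}A^{\alpha(1-2z)}\sigma^{z},\qquad Y=\sigma^{-z}A^{2\alpha z}\sigma^{-z},\qquad z=z(\zeta).
$$
Both are bounded and analytic, with $F(0)=\rho$ and $\operatorname{Tr}[\rho Y(0)]=1$. Use $F$ as a candidate in (10), and apply Jensen's inequality to the trace pairing of $Y$ with an arbitrary candidate. This gives
$$
-\int\log\|Y\|_\zeta^*\;\leq\;w_\sigma\delta_w(x)\;\leq\;\int\log\|F\|_\zeta,
$$
where the dual norm is $\|Y\|$ on $E_1$ and $\|W^{1/2}YW^{1/2}\|_1$ elsewhere.

Both integrands are bounded uniformly in $w$. They vanish on $E_1\cap\{\operatorname{Re}z=0\}$ and on $E_\sigma\cap\{\operatorname{Re}z=\frac12\}$. On $E_\rho$ they differ by $O(\epsilon)$ from their values at $z_*$. Put $U=\sigma^{iT}$, and note that $\rho^{1/2}=\sigma^sA^{1/2}V$ for a unitary $V$. We obtain
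$$
\gamma_-w-O(\epsilon)\leq w_\sigma\delta_w(x)\leq\gamma_+w+O(\epsilon), \tag{11}
$$
where
$$
\gamma_+=\log\big\|A^{-1/2}UA^{1-2i\alpha T}UA^{-1/2}\big\|,\qquad
\gamma_-=-\log\big\|A^{1/2}U^\dagger A^{\alpha-1+2i\alpha T}U^\dagger A^{1/2}\big\|_1.
$$
If $U$ commutes with $\rho$, then it commutes with $A$, and $\gamma_+=0$.

Otherwise, the Cauchy–Schwarz inequality gives
$$
e^{-2\gamma_-}\leq\operatorname{Tr}[AU^\dagger A^{\alpha-1}U]\;\operatorname{Tr}[AUA^{\alpha-1}U^\dagger].
$$
In an eigenbasis of $A$ with eigenvalues $a_i$, Young's inequality yields
$$
\operatorname{Tr}[AUA^{\alpha-1}U^\dagger]=\sum_{i,j}|U_{ij}|^2a_ia_j^{\alpha-1}<\sum_{i,j}|U_{ij}|^2\Big(\tfrac1\alpha a_i^\alpha+\tfrac{\alpha-1}\alpha a_j^\alpha\Big)=1.
$$
The inequality is strict because $U_{ij}\neq0$ for some $i,j$ with $a_i\neq a_j$. The same holds for $U^\dagger$, so $\gamma_->0$. Since $w_\sigma\to2s>0$, both claims follow from (11). ∎

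*Proof of Theorem 3.* The upper bounds were proved in Sections IV D and IV E.

Suppose that $\sigma^{iT}$ does not commute with $\rho$, and apply Proposition 12 with $T=2\pi/\omega$. As $\sigma_0^{iT}$ is a multiple of the identity, $\delta_w(x_0)\leq Ce^{-c/w}$, while $\delta_w(x)=\Theta(w)$. Choosing $w$ with $Ce^{-c/w}=\eta$ gives a lower bound of order $1/\log\frac1\eta$.

In the resonant case, choose another $T'$ for which $\sigma^{iT'}$ does not commute with $\rho$. This is possible because $x$ is non-commuting. Proposition 12 for $T'$ gives $\delta_w(x_0)\leq Cw$ and $\delta_w(x)=\Theta(w)$. Choosing $w=\eta/C$ gives a lower bound of order $\eta$. ∎

### G. Removing the Mean Axiom

*Proof of Corollary 5.* We use two results of Roy [11, Secs. 2.1–2.2, in particular Prop. 2.3]. For $\alpha=1$, every functional as in the corollary satisfies the direct-sum rule, so its extension by scaling lies in $\mathcal R_1$. For $\alpha\neq1$, every such functional is an average of members of $\mathcal R_\alpha$ with respect to a Borel probability measure.

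In the second case, the gap is the corresponding average of gaps. If it is at most $\eta$ at $x_0$, then the members with gap above $\sqrt\eta$ at $x_0$ have measure at most $\sqrt\eta$. Their gaps at $x$ are bounded by (2), and Theorem 2 applies to all other members. This gives Theorem 2 for the average, and hence Theorem 1.

At resonance, Section IV E and (2) give $\delta(x)\leq C\delta(x_0)$ on all of $\mathcal R_\alpha$, and this inequality is preserved by averaging. The lower bounds in Theorem 3 persist because the class has been enlarged. ∎
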